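\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\def\ZZ{{\mathbb{Z}}}
\def\QQ{{\mathbb{Q}}}
\def\KK{{\mathbb{K}}}
\numberwithin{equation}{section}
\newcommand{\ncrank}{\mathop{\rm nc\mbox{-}rank}}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\spn}{span}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}

\title{Computing the nc-rank via monotone fixed points\\ on subspace lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the running time needed to compute the noncommutative rank (nc-rank) of
\[
A = A_1x_1 + A_2x_2 + \cdots + A_mx_m,
\]
whose coefficients are $n\times n$ matrices over an arbitrary field.
The algorithm of Hamada and Hirai solves this problem in $O(n^{12}m^5\log nm)$
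proximal steps on a CAT(0) space.
We give a deterministic algorithm that finds the nc-rank and an optimal shrunk
subspace in $O(mn^{3.5})$ field operations in total, using only elementary row
and column operations.
Fast matrix multiplication lowers the bound to
$O(mn^{2+\omega/2}\sqrt{\log n})$, which is $O(mn^{3.19})$.
Both bounds come from a description of the nc-rank by fixed points of a monotone
map on flags of subspaces. No blow-up or field extension is used.
\end{abstract}

\section{Introduction}
Let $A_1,A_2,\ldots,A_m$ be $n\times n$ matrices over a field $\KK$, and consider
the {\em linear symbolic matrix}
\begin{equation}\label{eqn:A}
A = A_1x_1 + A_2x_2 + \cdots + A_mx_m
\end{equation}
in noncommuting variables. Its rank over the free skew field is the
{\em nc-rank}, written $\ncrank A$.
Computing it generalizes bipartite matching and linear matroid intersection, and
the min-max formulas for those problems extend to it.
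View each $A_i$ as a linear map from $U:=\KK^n$ to $V:=\KK^n$, and call a pair of
subspaces $X\subseteq U$, $Y\subseteq V$ {\em closed} if $A_iX\subseteq Y$ for all $i$.

\begin{Thm}[\cite{FR04}]\label{thm:FR}
The optimal value of the following problem is $\ncrank A$:
\begin{eqnarray*}
{\rm FR}:\quad {\rm Min.} && n-\dim X+\dim Y\\
{\rm s.t.} && \mbox{$(X,Y)$ is closed.}
\end{eqnarray*}
\end{Thm}
An optimal $X$ is called an {\em optimal shrunk subspace}. Passing from $Y$ to its
annihilator turns FR into the {\em maximum vanishing subspace problem} of~\cite{HH}.

Several deterministic polynomial time algorithms are known.
Garg, Gurvits, Oliveira, and Wigderson~\cite{GGOW} treated $\KK=\QQ$ by operator
scaling, and Franks, Soma, and Goemans~\cite{FSG} extended this approach to find
shrunk subspaces.
Ivanyos, Qiao, and Subrahmanyam~\cite{IQS17,IQS18} treated arbitrary fields.
Their algorithm increases the rank of a {\em blow-up} $\sum_iA_i\otimes M_i$, where
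the matrices $M_i$ have order up to about~$n$.
Recently, Chatterjee, Ghosh, Gurjar, Raj, and Thierauf~\cite{CGGRT} placed the
problem in NC by reducing it to the rank of one explicit matrix. That matrix is
large: even for bipartite matching, the improved criterion of Kopparty and
Saraf~\cite{KS} uses a matrix of order $n^3$.
Our starting point is the work of Hamada and Hirai, who applied a proximal point
method to a CAT(0) relaxation of FR.

\begin{Thm}[{\cite[Theorem 3.3]{HH}}]\label{thm:HH}
Over any field, FR can be solved by $O(n^{12}m^5\log nm)$ proximal steps, each of
which takes polynomially many field operations.
\end{Thm}

The lowest deterministic operation count that we know is that of operator scaling.
For integer matrices with entries bounded by $D$, it decides whether $\ncrank A=n$
in $O(n^2\log nD)$ iterations, and hence in $O(mn^{2+\omega}\log nD)$ arithmetic
operations.
Here and below, $\omega\in(2,3]$ is any constant such that two $n\times n$ matrices
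over $\KK$ can be multiplied in $O(n^\omega)$ operations; one may take
$\omega=2.372$~\cite{ADVXXZ}.

Our main result improves these bounds, and holds over every field.

\begin{Thm}\label{thm:main}
Let $A$ be a matrix of form~{\rm (\ref{eqn:A})} over an arbitrary field $\KK$.
There are deterministic algorithms for the following tasks.
\begin{itemize}
\item[{\rm (1)}] Compute $\ncrank A$ and an optimal solution of FR in
$O(mn^{7/2})$ operations, without fast matrix multiplication.
\item[{\rm (2)}] Compute them in $O(mn^{2+\omega/2}\sqrt{\log n})$ operations.
\item[{\rm (3)}] Given $\epsilon\in(0,1]$, compute an integer $\nu\leq\ncrank A$ and a
feasible solution of FR of value at most $(1+\epsilon)\nu$ in
$O(\epsilon^{-1}mn^\omega\log n)$ operations.
\end{itemize}
\end{Thm}

For moderate $m$, this is also faster than substituting random matrices.
In general that method uses $M_i$ of order $n-1$~\cite{DM17}, so its elimination
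step alone is bounded by $O(n^{2\omega})$; see~\cite{FSG,Iwamasa}.
The bound in (2) is smaller if $m=o(n^{3\omega/2-2}/\sqrt{\log n})$, and in
particular if $m=O(n)$.
Random substitution remains faster when $m$ is close to $n^2$, and, as
Iwamasa~\cite{Iwamasa} showed, when the $A_i$ have small rank.

\paragraph{Outline.}
To each $A_i$ we attach the {\em comparator}
\begin{equation}\label{eqn:sigma}
\sigma_i(X,Y):=(X\cap A_i^{-1}Y,\ Y+A_iX),
\end{equation}
where $A_i^{-1}Y$ is the preimage of $Y$. Let
$\sigma:=\sigma_m\circ\cdots\circ\sigma_1$.
A {\em ladder of length $\ell$} is a sequence of pairs $(X_k,Y_k)$
$(k=0,1,\ldots,\ell)$ such that
\begin{equation}\label{eqn:ladder}
X_0=U,\qquad Y_\ell=0,\qquad
\sigma(X_{k-1},Y_k)=(X_k,Y_{k-1})\quad(k=1,2,\ldots,\ell).
\end{equation}
Its {\em value} is $\dim Y_0$.
Ladders are the fixed points of a monotone map, and so they exist.
We show that the value $\nu$ of any ladder of length $\ell$ satisfies
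$\nu\leq\ncrank A\leq(1+1/\ell)\nu$ (Theorem~\ref{thm:ladder}).
Thus a ladder of length $n+1$ solves the problem. Plain fixed point iteration
finds one in $O(n^2)$ rounds, which already improves Theorem~\ref{thm:HH}.

To do better, we lengthen a ladder by one at a time. We have two ways of doing so:
\begin{itemize}
\item a Gaussian elimination that runs cyclically through $m$ matrices of order $2n$;
\item a recursive computation of a least fixed point by fast matrix multiplication.
\end{itemize}
One phase of the elimination costs $O(mn^3)$. The main technical point is that,
under a suitable pivoting rule, a whole run of phases in which the value stays
constant also costs only $O(mn^3)$. The value changes in $O(\sqrt n)$ phases, and
(1) follows.
The second method costs $O(mn^\omega\log n)$ per extension, which gives (3).
Using the second method for short ladders and the first for long ones gives (2).

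Theorem~\ref{thm:main} counts field operations. Over $\QQ$, Hamada and Hirai could
not bound the bit-length of the subspaces in their iteration
\cite[Remark 3.10]{HH}, and they tested nc-singularity by a $p$-adic reduction instead.
We show that our plain iteration has polynomial bit-length.
We do not prove this for the two faster algorithms, but they yield the nc-rank
over $\QQ$ when run modulo small primes.

\paragraph{Organization.}
Section~\ref{sec:pre} collects the properties of comparators and of related maps on
subspace lattices.
Section~\ref{sec:algorithm} proves Theorem~\ref{thm:main}.
Section~\ref{sec:Q} treats bit complexity over $\QQ$.

\paragraph{Motivation: Stable matchings with priority levels.}
Suppose that the $A_i$ are the matrix units of the edges of a bipartite graph.
Then a ladder of coordinate subspaces describes a stable matching in which a
rejected vertex may propose again with higher priority, on $\ell$ levels in all.
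This device is due to Kir\'aly~\cite{Kiraly} for two levels, and to
Kavitha~\cite{Kavitha}, who obtained the ratio $\ell/(\ell+1)$ with $\ell$ levels.
Stable matchings were described as fixed points of networks by
Subramanian~\cite{Subramanian} and Feder~\cite{Feder}, and as fixed points of
monotone maps by Fleiner~\cite{Fleiner}.
Theorem~\ref{thm:ladder} carries these ideas from sets to subspaces.
The closed walks in our elimination resemble the rotations of Irving and
Leather~\cite{IL86}, and the count of $O(\sqrt n)$ phases follows Hopcroft and
Karp~\cite{HK73}.

The idea of letting the $A_i$ act on flags one at a time comes from~\cite{HH}.
In a suitable basis, their proximal step for $A_i$ moves pairs of coordinates toward
each other, whereas $\sigma_i$ sorts each pair.
Our recursive fixed point computation is modeled on successive band reduction of
matrices~\cite{Schonhage,BLS} and on the recursive evaluation of stencils~\cite{FS05}.

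\section{Preliminaries}\label{sec:pre}
We write $[m]:=\{1,2,\ldots,m\}$ and assume $n\geq2$. By adding a zero matrix we
also assume $m\geq 2$.
An {\em operation} is an arithmetic operation or a zero test in $\KK$, or a step of
index manipulation.
A subspace is given by a basis. A chain of subspaces is given by an ordered basis
whose initial segments span its members.
The reduced echelon form of a matrix of order $N$ can be computed deterministically
in $O(N^\omega)$ operations; see~\cite{JPS}. The same bound therefore holds for sums,
intersections, images, preimages and quotients, and for deleting from a list of
vectors those that depend on earlier ones.

\subsection{Comparators}
Let $W:=U\oplus V$. A {\em pair} $(X,Y)$ always consists of subspaces $X\subseteq U$ and
$Y\subseteq V$, and is identified with the subspace $X\oplus Y$ of $W$.
A map between sets of subspaces is {\em monotone} if it preserves inclusion.

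\begin{Lem}\label{lem:sigma}
\begin{itemize}
\item[{\rm (1)}] Each $\sigma_i$, and hence $\sigma$, is monotone and preserves dimension.
\item[{\rm (2)}] If $\sigma(X,Y)=(X',Y')$, then $X'\subseteq X$, $Y'\supseteq Y$, and $(X',Y')$ is closed.
\item[{\rm (3)}] If $Z$ is a pair and $Z^*$ is a closed pair, then $\sigma(Z^*)=Z^*$ and
$\dim(\sigma(Z)\cap Z^*)\geq\dim(Z\cap Z^*)$.
\end{itemize}
\end{Lem}
\begin{proof}
(1). Monotonicity is clear from (\ref{eqn:sigma}). The map $X\to V/Y$ induced by $A_i$
has kernel $X\cap A_i^{-1}Y$ and image $(Y+A_iX)/Y$. So the first component loses as
many dimensions as the second gains.

(2). Each comparator shrinks the first component and enlarges the second.
Just after $\sigma_i$ is applied, $A_i$ maps the first into the second, and this
remains true afterwards.

(3). Each $\sigma_i$ fixes $Z^*$. By (1), $\sigma(Z\cap Z^*)$ is contained in
$\sigma(Z)\cap Z^*$ and has the dimension of $Z\cap Z^*$.
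\end{proof}

\subsection{Circuits on subspace lattices}
Let ${\cal L}(E)$ be the lattice of subspaces of a finite-dimensional space $E$.
For $P\in{\cal L}(E)$, define
\[
\gr_P(Z):=(Z\cap P)\oplus (Z+P)/P\ \subseteq\ P\oplus E/P\qquad(Z\in{\cal L}(E)).
\]
In particular, for $Z\subseteq W$ we regard $\gr_U(Z)$ as the pair consisting of
$Z\cap U$ and the projection of $Z$ to $V$.
A {\em linear relation} is a subspace $R\subseteq E\times E'$. It acts on subspaces by
$R(Z):=\{y\mid (x,y)\in R\mbox{ for some }x\in Z\}$.
A {\em gate} is a map of the form $Z\mapsto R(\gr_P(Z))$.
A {\em circuit of length $s$ and width $N$} is a composition of $s$ gates between
spaces of dimension at most $N$. It can be evaluated in $O(sN^\omega)$ operations.
Linear relations are closed under composition, so a circuit followed by a linear
relation is a circuit of the same length.

Every circuit $\varphi$ satisfies
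\begin{equation}\label{eqn:nonexp}
Z\subseteq Z'\quad\Rightarrow\quad \varphi(Z)\subseteq\varphi(Z')\ \mbox{ and }\
\dim\varphi(Z')/\varphi(Z)\leq\dim Z'/Z.
\end{equation}
Indeed, $\gr_P$ is monotone and preserves dimension, and $R(Z')/R(Z)$ is a subquotient of $Z'/Z$.

\begin{Lem}\label{lem:restrict}
Let $\varphi$ be a circuit of length $s$ and width $N$, and let $Z^-\subseteq Z^+$. The map
\[
Z/Z^-\mapsto\varphi(Z)/\varphi(Z^-)\qquad(Z^-\subseteq Z\subseteq Z^+)
\]
from ${\cal L}(Z^+/Z^-)$ to ${\cal L}(\varphi(Z^+)/\varphi(Z^-))$ is a circuit of length $s$ and width
$\dim Z^+/Z^-$. It can be constructed in $O(sN^\omega)$ operations.
\end{Lem}
\begin{proof}
By (\ref{eqn:nonexp}) it suffices to treat one gate.
Let $\bar P:=((Z^+\cap P)+Z^-)/Z^-$. By the modular law, the natural isomorphisms
\[
\bar P\simeq(Z^+\cap P)/(Z^-\cap P),\qquad (Z^+/Z^-)/\bar P\simeq(Z^++P)/(Z^-+P)
\]
carry $\gr_{\bar P}(Z/Z^-)$ to $M/M^-$, where $M:=\gr_P(Z)$ and $M^\pm:=\gr_P(Z^\pm)$.
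The relation $\{(x+M^-,\,y+R(M^-))\mid(x,y)\in R,\ x\in M^+\}$ then sends $M/M^-$ to
$R(M)/R(M^-)$. All of these objects are obtained by a constant number of eliminations.
\end{proof}

\section{Algorithm}\label{sec:algorithm}

\subsection{Nc-rank is a fixed point problem}\label{subsec:ladder}
The following procedure solves (\ref{eqn:ladder}) for any $\ell$.
\begin{description}
\item[Algorithm: Plain Iteration]
\item[0:] Let $X_0:=U$, and let all other $X_k,Y_k$ be zero.
\item[1:] Replace $(X_k,Y_{k-1})$ by $\sigma(X_{k-1},Y_k)$, simultaneously for all $k\in[\ell]$.
Repeat until nothing changes.
\end{description}
The updated subspaces start from zero and $\sigma$ is monotone. By induction, they
can only grow from round to round. Hence a ladder is reached after at most
$2n\ell$ rounds.
By Lemma~\ref{lem:sigma}~(2), every ladder consists of two chains
$X_0\supseteq\cdots\supseteq X_\ell$ and $Y_0\supseteq\cdots\supseteq Y_\ell$.

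\begin{Thm}\label{thm:ladder}
Consider any ladder of length $\ell\geq1$ and value $\nu$. Then
\[
\nu\leq\ncrank A\leq\nu+\lfloor\nu/\ell\rfloor,
\]
and one of the pairs $(X_k,Y_{k-1})$ is feasible for FR with value at most
$\nu+\lfloor\nu/\ell\rfloor$.
In particular, if $\ell>n$, then $\nu=\ncrank A$ and this pair is optimal.
\end{Thm}
\begin{proof}
Since $\sigma$ preserves dimension, $\dim X_k-\dim Y_k$ does not depend on $k$.
It equals $n-\nu$, as we see at $k=0$. In particular, $\dim X_\ell=n-\nu$.

Let $(X^*,Y^*)$ be closed, and put $\delta_k:=\dim(X_k\cap X^*)-\dim(Y_k\cap Y^*)$.
Lemma~\ref{lem:sigma}~(3), applied to $(X_{k-1},Y_k)$, says that $\delta_{k-1}\leq\delta_k$. Hence
\[
\dim X^*-\dim Y^*\leq\delta_0\leq\delta_\ell\leq\dim X_\ell=n-\nu.
\]
By Theorem~\ref{thm:FR}, $\nu\leq\ncrank A$.

Each pair $(X_k,Y_{k-1})$ is closed by Lemma~\ref{lem:sigma}~(2). Its value in FR is
$\nu+(\dim Y_{k-1}-\dim Y_k)$. The $\ell$ differences in parentheses sum to $\nu$, so
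one of them is at most $\lfloor\nu/\ell\rfloor$.
\end{proof}

\begin{Rem}
Let $n=m=3$, and let $A_iu$ be the cross product of the $i$-th unit vector $e_i$
with $u$. Every linear combination of the $A_i$ is singular. On the other hand,
$(U,V)$, $(\KK e_1,\KK e_3)$, $(0,0)$ is a ladder of length $2$ and value $3$. It certifies
$\ncrank A=3$.
\end{Rem}

\subsection{An elimination algorithm for nc-rank}

\subsubsection{Tableaux}
For a linear map $C_i:V\to U$, consider the automorphism
\begin{equation}\label{eqn:T}
T_i(u,v):=(u+C_i(A_iu+v),\ A_iu+v)
\end{equation}
of $W$. The vector $T_i(u,v)$ lies in $U$ exactly when $v=-A_iu$, and then it equals
$(u,0)$. Hence, whatever $C_i$ is,
\begin{equation}\label{eqn:grT}
\sigma_i(Z)=\gr_U(T_iZ)\quad\mbox{for every pair $Z$}.
\end{equation}
In particular, $\sigma_i(Z)=T_iZ$ if $T_iZ$ happens to be a pair. We maintain the $C_i$
so that this holds for all pairs that occur in a ladder.

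A {\em tableau of length $\ell$} consists of the following data:
\begin{itemize}
\item Bases $B_1,\ldots,B_m$ of $W$, each a union of a basis of $U$ and a basis of $V$.
The {\em side} of a basis vector is $U$ or $V$ accordingly. We put $B_{m+1}:=B_1$.
\item For each $i\in[m]$, the matrix $S_i$ of a map $T_i$ of form (\ref{eqn:T}), with columns
indexed by $B_i$ and rows indexed by $B_{i+1}$. We put $S_{m+1}:=S_1$.
\item For each basis vector $b$, a {\em column level} $c(b)$ and a {\em row level} $r(b)$ in
$\{0,1,\ldots,\ell\}$.
\end{itemize}
We treat the $2mn$ basis vectors as distinct {\em indices}, which keep their names when
the vectors are modified. Each index names one column and one row.
The data must satisfy the following conditions.
\begin{itemize}
\item[(T1)] $c(b)=r(b)$ for $b\in B_2\cup\cdots\cup B_m$.
\item[(T2)] Each $b\in B_1\cap U$ has $c(b)=r(b)+1$, or else $c(b)=r(b)=\ell$, in which case it is
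a {\em source}. Each $b\in B_1\cap V$ has $c(b)=r(b)-1$, or else $c(b)=r(b)=0$, in which case
it is a {\em sink}.
\item[(T3)] $S_i[g,h]=0$ if $r(g)<c(h)$. For each $k$, the submatrix of $S_i$ formed by the
rows and the columns of level $k$ is square.
\end{itemize}
The submatrices in (T3) are called {\em blocks}. They are nonsingular, since $S_i$ is
nonsingular and block triangular.
An index that is neither a source nor a sink is {\em ordinary}.
By (T2), the sources are precisely the members of $B_1\cap U$ of row level $\ell$, and the
sinks are precisely the members of $B_1\cap V$ of row level $0$. This gives:
\begin{itemize}
\item[($*$)] Two members of $B_i$ with the same side and row level are of the same kind
(source, sink, or ordinary) and have the same column level.
\end{itemize}
The standard bases, with $C_i=0$ and all levels zero, form a tableau of length $0$.

\begin{Lem}\label{lem:tableau}
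\begin{itemize}
\item[{\rm (1)}] A tableau of length $\ell$ determines a ladder of length $\ell$ by
\[
X_k:=\spn\{b\in B_1\cap U\mid r(b)\geq k\},\quad Y_k:=\spn\{b\in B_1\cap V\mid r(b)\geq k+1\}.
\]
Its value is $n$ minus the number of sinks.
\item[{\rm (2)}] Given a ladder, a tableau that determines it can be computed in $O(mn^\omega)$ operations.
\end{itemize}
\end{Lem}
\begin{proof}
(1). Let $I_{i,k}:=\spn\{b\in B_i\mid c(b)\geq k\}$. Condition (T3) is equivalent to
\begin{equation}\label{eqn:filtered}
T_iI_{i,k}=\spn\{b\in B_{i+1}\mid r(b)\geq k\}\quad\mbox{for all $k$}.
\end{equation}
The right-hand side is a pair, so it equals $\sigma_i(I_{i,k})$.
For $k\in[\ell]$, (T1) now gives $\sigma(I_{1,k})=(X_k,Y_{k-1})$, and (T2) gives $I_{1,k}=(X_{k-1},Y_k)$.

(2). Take for $B_1$ the given bases of the two chains. Put $I_0:=W$ and $I_k:=(X_{k-1},Y_k)$ for
$k\in[\ell]$. For $b\in B_1$, let $c(b)$ be the largest $k$ with $b\in I_k$, and let $r(b)$ be the
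largest $k$ with $b\in\sigma(I_k)$. Then (T2) holds.

Suppose that $B_i$ has been constructed, and order it by decreasing column level.
Form the list of vectors $(u,A_iu+v)$ for $b=(u,v)\in B_i$.
Let $\Pi$ be the set of those $b$ whose $V$-component in this list is independent of
the earlier $V$-components.
For $b\notin\Pi$, cancel the $V$-component by subtracting earlier vectors of the list.
One reduced echelon form provides $\Pi$ and the coefficients.
We obtain a basis of $W$ consisting of vectors $(u_b,v_b)$ $(b\in\Pi)$ and $(u_b,0)$ $(b\notin\Pi)$,
and the spans of initial segments have not changed.
The $v_b$ $(b\in\Pi)$ form a basis of $V$, so we may define $C_i$ by $C_iv_b:=-u_b$.
Let $B_{i+1}$ consist of $v_b$ $(b\in\Pi)$ and $u_b$ $(b\notin\Pi)$, each with both levels equal to $c(b)$.
Then (\ref{eqn:filtered}) holds.
For $i=m$, we discard this last basis and use $B_1$ instead. Equation (\ref{eqn:filtered})
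still holds, because $T_mI_{m,k}=\sigma(I_k)$.
\end{proof}

\subsubsection{Extension of a tableau}
A {\em phase} lengthens a tableau by one.
An index is {\em old} if its row was marked in the preceding phase, and {\em new} otherwise.
In the first phase that we execute, all indices are new.
Fix an ordering of the indices once and for all.

\begin{description}
\item[Algorithm: Phase]
\item[0:] Unmark all rows and columns.
\item[1:] If the columns of all sources are marked, go to step 5.
Otherwise let $h$ be the first source whose column is unmarked.
\item[2:] Let $S_i$ contain column $h$. The {\em candidates} are the unmarked rows $e$ in the
block of column $h$ with $S_i[e,h]\neq0$. Choose a candidate $g$ as the {\em pivot} by the
following preferences, each of which breaks the ties left by the earlier ones:
\begin{center}
(a) $g$ has side $V$; \quad (b) column $g$ is unmarked; \quad (c) $g$ is old.
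\end{center}
\item[3:] For each candidate $e\neq g$, put $\alpha:=S_i[e,h]/S_i[g,h]$ and perform the following
{\em elimination}. Subtract $\alpha$ times row $g$ from row $e$ in $S_i$.
If $e$ and $g$ have the same side, also replace the vector $g$ by $g+\alpha e$, and add $\alpha$
times column $e$ to column $g$ in $S_{i+1}$.
\item[4:] Mark column $h$ and row $g$. If $g$ is a sink or column $g$ is marked, go to step 1.
Otherwise let $h:=g$ and go to step 2.
\item[5:] Increase by one the levels of all marked rows and of all marked columns.
\end{description}
One execution of steps 2--4 is a {\em move}. The moves between two consecutive
executions of step 1 form a {\em walk}.
A phase is {\em idle} if it marks no row of a sink.

\begin{Prop}\label{prop:phase}
A phase turns a tableau of length $\ell$ into one of length $\ell+1$ in $O(mn^3)$ operations.
The value is unchanged if the phase is idle, and increases otherwise.
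\end{Prop}

\begin{Prop}\label{prop:idle}
Any $t$ consecutive idle phases take $O(mn^3+tmn^2)$ operations in total.
\end{Prop}

We postpone the proofs to Section~\ref{subsub:proof1} and first derive the running time.

\begin{Cor}\label{cor:finish}
From a tableau of length $L$ with $1\leq L\leq n$, problem FR is solved in $O(mn^4/L)$ operations.
\end{Cor}
\begin{proof}
Execute phases until the length is $n+1$, and apply Theorem~\ref{thm:ladder}.
By the same theorem, the value starts within $n/L$ of $\ncrank A$ and never exceeds it.
So at most $n/L$ phases are not idle, and the idle phases form at most $n/L+1$ runs of
total length at most $n$. The two propositions give the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}~(1)]
Execute $L:=\lceil\sqrt n\,\rceil$ phases from the tableau of length $0$, and then apply
Corollary~\ref{cor:finish}. The cost is $O(Lmn^3+mn^4/L)=O(mn^{7/2})$.
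\end{proof}

\subsubsection{Proofs of Propositions~\ref{prop:phase} and \ref{prop:idle}}\label{subsub:proof1}

\paragraph{Proof of Proposition~\ref{prop:phase}.}
We first check that an elimination preserves the definition of a tableau.
If $e$ and $g$ have the same side, it is a change of the basis $B_{i+1}$, and the maps $T_j$
are unchanged.
Otherwise $g\in V$ and $e\in U$ by (a). The row operation then composes $T_i$ with the map
that sends $g$ to $g-\alpha e$ and fixes the rest of $B_{i+1}$. This changes only $C_i$.
Condition (T3) is preserved because $r(e)=r(g)$, and because $c(e)=c(g)$ by ($*$) whenever
a column operation occurs.

Next we show that the following holds between moves.
\begin{itemize}
\item[(I)] Each block has equally many marked rows and marked columns, and its marked
columns vanish on its unmarked rows.
\end{itemize}
Assume (I). The column $h$ of the next move is unmarked. If the block has $j$ marked rows,
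they cannot support $j+1$ independent columns, so a candidate exists.
The row operations involve only unmarked rows and therefore preserve (I).
A column operation changes column $g$. If that column is marked, then column $e$ is marked
too, by (b). So (I) is again preserved.
After step 3, $g$ is the only unmarked row of the block on which column $h$ is nonzero.
Hence (I) holds after step 4.

Each move marks a further column. Thus there are at most $2mn$ moves, each with fewer than
$2n$ eliminations. Choosing a pivot costs $O(n)$, and so does each elimination.

When step 5 is reached, the column of an ordinary index is marked if and only if its
row is. The columns of all sources are marked, and no column of a sink is marked.
Hence (T1) and (T2) hold for length $\ell+1$ after step 5.
A source remains a source if its row is marked, and becomes ordinary otherwise.
A sink becomes ordinary if its row is marked, and remains a sink otherwise.
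By Lemma~\ref{lem:tableau}~(1), this proves the assertion on the value.

It remains to check (T3). An entry is newly required to vanish only if it lies in a
block, in a marked column and an unmarked row. Such an entry is zero by (I).
The blocks remain square, again by (I). \qed

\paragraph{Proof of Proposition~\ref{prop:idle}.}
Consider an idle phase. Suppose that, at the beginning of a walk, the marked rows and
the marked columns belong to the same set of indices.
During the walk, only its starting source can have a marked column and an unmarked row.
Since the walk meets no sink, it ends at that source, and the two sets agree again.
By induction this applies to every walk. We draw two conclusions.
\begin{itemize}
\item At the end of the phase, the marked rows and the marked columns belong to the same
set of indices, and this set contains all sources.
\item No column operation changes a marked column. Indeed, by (b), this would require two
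candidates whose columns are marked.
\end{itemize}

Let $(h_1,g_1),\ldots,(h_N,g_N)$ be the columns and pivots of the moves of this phase, in order.
In the next phase, the old indices are $\{h_1,\ldots,h_N\}=\{g_1,\ldots,g_N\}$.
At its beginning, the following holds for each $j\in[N]$.
\begin{itemize}
\item[(Z$_j$)] Within its block, row $g_j$ vanishes on the columns $h_1,\ldots,h_{j-1}$ and on all
new columns.
\end{itemize}
To see this, let column $h_a$ with $a<j$ be in the block of row $g_j$. Both levels were
increased in step 5, so the two also shared a block before. By (I), the entry was zero just before
row $g_j$ was marked. It stayed zero, since row operations do not change marked rows and
column operations did not change marked columns.
If a new column $e$ is in the block of row $g_j$, then $r(g_j)=c(e)-1$ held before step 5,
and the entry is zero by (T3).

\medskip\noindent
{\em Claim. If the next phase is also idle, then it marks all old rows, and each of its
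moves has at most one old candidate.}
\medskip

We may assume that a source exists. We show by induction that, at the start of each move,
there is $a\in[N]$ with the following properties:
\begin{itemize}
\item[(i)] the old columns used so far, including the present move, are $h_1,\ldots,h_a$, in this order;
\item[(ii)] the marked old rows are $g_1,\ldots,g_{a-1}$;
\item[(iii)] (Z$_j$) holds for all $j>a$.
\end{itemize}
The sources have not changed, so this is true for the first move with $a=1$.
By (i), the present column is $h_a$ or is new.
By (ii) and (iii), no old row other than $g_a$ is a candidate.
In particular, the row operations do not change the rows $g_j$ $(j>a)$.

Suppose that $g_a$ is a candidate and the pivot $g$ is new.
Then $g$ is ordinary, because the sources are old and the phase is idle.
If $g_a$ had the same side as $g$, it would be ordinary by ($*$). Both columns would then be
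unmarked, and (c) would prefer $g_a$ to $g$. So the two sides differ.
Consequently, whichever pivot is chosen, every column operation adds a multiple of a
{\em new} column to a column of the same block.
By (iii), this leaves the rows $g_j$ $(j>a)$ unchanged within their blocks.
Thus (iii) is preserved.

If the pivot is new, the walk continues with its column, and (i)--(iii) hold with the same $a$.
If the pivot is $g_a$, the decisions in steps 4 and 1 depend only on $g_a$ and on which old
columns are marked. They are therefore the same as after the $a$-th move of the preceding
phase. So the next column is $h_{a+1}$ if $a<N$, and the phase ends if $a=N$.
This proves the claim.

\medskip
Now we count the eliminations in a run of $t$ idle phases. The first phase has at most $4mn^2$.
In the later phases, record each elimination by the column $h$ of its move and the row $e$
that it changes.
By the claim, at most one elimination per move has $e$ old, which gives at most $2mnt$ in all.
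Suppose that $e$ is new. By the claim, the set of marked rows grows from phase to phase,
so row $e$ was not marked in any earlier phase of the run.
Hence $r(e)$ still has the value it had at the start of the run, and $c(h)$ equals that value.
But $c(h)$ increases at the end of every phase that uses column $h$.
Therefore each combination $(h,e)$ occurs at most once with $e$ new, which gives at most
$4mn^2$ eliminations.

Altogether there are $O(mn^2+tmn)$ eliminations and at most $2mnt$ moves, at a cost of
$O(n)$ each. \qed

\subsection{Acceleration by fast matrix multiplication}
The moves of a phase depend on one another sequentially. To use fast matrix
multiplication, we replace the phase by a general method for fixed points.
A circuit $\varphi:{\cal L}(E)\to{\cal L}(E)$ is monotone, so it has a least fixed point,
namely the limit of $0\subseteq\varphi(0)\subseteq\varphi^2(0)\subseteq\cdots$.

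\begin{Prop}\label{prop:lfp}
The least fixed point of a circuit $\varphi:{\cal L}(E)\to{\cal L}(E)$ of length $s$ and width
$N\geq2$ can be computed in $O(sN^\omega\log N)$ operations.
\end{Prop}

\begin{Prop}\label{prop:extend}
From a ladder of length $\ell\leq n$, a ladder of length $\ell+1$ can be computed in
$O(mn^\omega\log n)$ operations.
\end{Prop}

Both are proved in Section~\ref{subsub:proof2}. They imply the rest of the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}~(2) and (3)]
Starting from the ladder $(U,0)$ of length $0$, we obtain a ladder of any length $L\leq n+1$ in
$O(Lmn^\omega\log n)$ operations.
For (3), take $L:=\min\{\lceil1/\epsilon\rceil,n+1\}$ and apply Theorem~\ref{thm:ladder}.
For (2), take $L:=\lceil n^{2-\omega/2}/\sqrt{\log_2 n}\,\rceil$, convert the ladder to a tableau by
Lemma~\ref{lem:tableau}~(2), and apply Corollary~\ref{cor:finish}. The cost is
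\[
O(Lmn^\omega\log n+mn^4/L)=O(mn^{2+\omega/2}\sqrt{\log n}).\qedhere
\]
\end{proof}

\subsubsection{Proofs of Propositions~\ref{prop:lfp} and \ref{prop:extend}}\label{subsub:proof2}
Let $\varphi$ be as in Proposition~\ref{prop:lfp}. Let $\varphi_0$ be the circuit $\varphi$ followed by
a projection of $E$ with kernel $\varphi(0)$. Then $\varphi_0(0)=0$ and
$\varphi(Z)=\varphi_0(Z)+\varphi(0)$. By (\ref{eqn:nonexp}), $\dim\varphi_0(Z)\leq\dim Z$.
Fix a complete flag $0=F_0\subset F_1\subset\cdots\subset F_{\dim E}=E$ that contains $\varphi(0)$.
For an integer $a\geq1$, define
\begin{equation}\label{eqn:psi}
\psi_a(Z):=\mbox{the member of $\{\varphi_0(Z)+F_j\}_j$ of dimension $\min\{\dim Z+a,\ \dim E\}$}.
\end{equation}
This member exists, since the dimensions in the chain increase by at most one at a time.
Clearly $\psi_a(Z)\subseteq\psi_{2a}(Z)$.

The map $\psi_a$ is monotone. Indeed, let $Z\subseteq Z'$ and $\psi_a(Z)=\varphi_0(Z)+F_j$.
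By (\ref{eqn:nonexp}),
\[
\dim(\varphi_0(Z')+F_j)\leq\dim\psi_a(Z)+\dim Z'/Z\leq\dim Z'+a,
\]
and hence $\psi_a(Z)\subseteq\varphi_0(Z')+F_j\subseteq\psi_a(Z')$.
It follows that the orbit ${\cal O}_a:=\{\psi_a^t(0)\}_{t\geq0}$ is an increasing chain.
It plays the role of a block Hessenberg form with blocks of size $a$, and the next lemma
halves the block size.

\begin{Lem}\label{lem:halve}
For $a\leq N$, the chain ${\cal O}_a$ can be computed from ${\cal O}_{2a}$ in $O(sN^\omega)$ operations.
\end{Lem}
\begin{proof}
For $d,t\geq0$, let $Z_{d,t}:=\psi_{2a}^t(\psi_a^d(0))$. Its dimension is
$\min\{(d+2t)a,\dim E\}$. We know the $Z_{0,t}$ and want the $Z_{d,0}$.
Applying $\psi_{2a}^t$ to $Z_{d,0}\subseteq\psi_a(Z_{d,0})\subseteq\psi_{2a}(Z_{d,0})$, we get
\begin{equation}\label{eqn:interlace}
Z_{d,t}\subseteq Z_{d+1,t}\subseteq Z_{d,t+1}.
\end{equation}

{\em Tasks.} Fix an integer $\rho$ with $2\rho^2<\rho^\omega$; this is possible as $\omega>2$.
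For a power $\tau$ of $\rho$, the {\em task} $(d,t,\tau)$ is defined as follows.
\begin{itemize}
\item It receives the chain $\{Z_{d,t+j}\}_{0\leq j\leq2\tau}$.
\item It returns the chains $\{Z_{d+\tau,t+j}\}_{0\leq j\leq\tau}$ and $\{Z_{d+i,t+\tau}\}_{0\leq i\leq\tau}$.
\item The chain $\{Z_{d+i,t}\}_{0\leq i\leq\tau}$ is a second input if $t>0$, and a third output if $t=0$.
\end{itemize}
Its {\em window} is the interval from $Z^-:=Z_{d,t}$ to $Z^+:=Z_{d,t+2\tau}$. We have
$\dim Z^+/Z^-\leq4\tau a$. By (\ref{eqn:interlace}), the window contains $Z_{d+i,t+j}$ whenever
$i,j\geq0$ and $i+j\leq2\tau$.

If $\tau=1$, the task evaluates $Z_{d+1,0}=\psi_a(Z_{d,0})$ when $t=0$, and then evaluates
$Z_{d+1,t+1}=\psi_{2a}(Z_{d+1,t})$. The arguments and the values lie in the window.

If $\tau>1$, put $\tau':=\tau/\rho$ and execute the subtasks
\[
[i,j]:=(d+i\tau',\ t+j\tau',\ \tau')\qquad(0\leq i<\rho,\ \ 0\leq j\leq2\rho-2-i)
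\]
in lexicographic order.
The first input of $[i,j]$ is part of the given input if $i=0$, and is supplied by $[i-1,j]$ and
$[i-1,j+1]$ otherwise.
Its second input, if there is one, is part of the given input if $j=0$, and is supplied by
$[i,j-1]$ otherwise.
The outputs are assembled from those of $[\rho-1,j]$ $(j<\rho)$, of $[i,\rho-1]$, and, if $t=0$, of $[i,0]$.
There are at most $2\rho^2$ subtasks, and their windows lie in the window of the task.

{\em Working inside a window.} Each task is executed in the space $Z^+/Z^-$.
Choose a linear map $\pi:E\to Z^+/Z^-$ that extends the quotient map on $Z^+$, and put
\[
\bar\varphi_0(Z/Z^-):=\pi(\varphi_0(Z)),\qquad\bar F_j:=\pi(F_j).
\]
The map $\bar\varphi_0$ is the circuit of Lemma~\ref{lem:restrict} followed by the relation
$\{(y+\varphi_0(Z^-),\pi(y))\mid y\in\varphi_0(Z^+)\}$. So it is a circuit of length $s$ and width
$4\tau a$. After deleting repetitions, the $\bar F_j$ form a complete flag.
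Let $a'\in\{a,2a\}$, and suppose that both $Z$ and $\psi_{a'}(Z)=\varphi_0(Z)+F_j$ lie in the window. Then
\[
\psi_{a'}(Z)/Z^-=\pi(\psi_{a'}(Z))=\bar\varphi_0(Z/Z^-)+\bar F_j,
\]
and this space has dimension $\min\{\dim Z/Z^-+a',\ \dim Z^+/Z^-\}$.
Thus rule (\ref{eqn:psi}), applied to $\bar\varphi_0$ and $\bar F$, is correct for all evaluations
that stay in the window.
By the same argument, a task can derive a circuit and a flag with this property for each
subtask from its own circuit and flag.

{\em Cost.} Preparing these data, passing chains to a subtask, lifting the results back, and
concatenating them all take place in spaces of dimension at most $4\tau a$.
Since $\rho$ is a constant, the cost $C(\tau)$ of a task satisfies
\[
C(1)=O(sa^\omega),\qquad C(\tau)\leq2\rho^2C(\tau/\rho)+O(s(\tau a)^\omega).
\]
By the choice of $\rho$, we obtain $C(\tau)=O(s(\tau a)^\omega)$.
Take the least power $\tau$ of $\rho$ with $\tau a\geq N$, so that $\tau a\leq\rho N$.
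The third output of the task $(0,0,\tau)$ is ${\cal O}_a$.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:lfp}.}
For $a\geq N$, the chain ${\cal O}_a$ consists of $0$ and $E$.
Hence $\lceil\log_2N\rceil$ applications of Lemma~\ref{lem:halve} give ${\cal O}_1$, which is the
complete flag $Z_d:=\psi_1^d(0)$ $(0\leq d\leq\dim E)$.
By (\ref{eqn:nonexp}), the function $d\mapsto\dim\varphi(Z_d)-d$ is nonincreasing, and it is
nonpositive at $d=\dim E$. By binary search, find the least $d^*$ at which it is nonpositive.

For $d<d^*$, both $\varphi(Z_d)$ and $Z_{d+1}$ belong to the chain $\{\varphi_0(Z_d)+F_j\}_j$.
Comparing dimensions, we get $Z_{d+1}\subseteq\varphi(Z_d)$.
By induction, $Z_{d^*}$ is contained in every fixed point of $\varphi$.
We also get $Z_{d^*}\subseteq\varphi(Z_{d^*})$, and equality holds because $\dim\varphi(Z_{d^*})\leq d^*$.
So $Z_{d^*}$ is the least fixed point. \qed

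\paragraph{Proof of Proposition~\ref{prop:extend}.}
Compute a tableau for the ladder by Lemma~\ref{lem:tableau}~(2), and keep the notation $I_{i,k}$
from its proof. Let $\bar T_i$ be the automorphism of $W$ whose matrix is the block diagonal
part of $S_i$. The map $\gamma_i(Z):=\gr_U(\bar T_iZ)$ is a gate, with $P=\bar T_i^{-1}U$.
Let $\gamma:=\gamma_m\circ\cdots\circ\gamma_1$.
Let $\theta$ be the projection of $W$ that fixes the ordinary members of $B_1$ and sends the
sources and sinks to zero. The sources span $X_\ell$. Define
\[
\varphi(Z):=\theta(\gamma(Z))+X_\ell.
\]
This is a circuit of length $m$ and width $2n$. Compute its least fixed point $Z$ by
Proposition~\ref{prop:lfp}, and put $Z':=\gamma(Z)$.

Call a subspace {\em homogeneous} if it is a sum of pairs $Z_k\subseteq\spn\{b\in B_1\mid c(b)=k\}$
$(0\leq k\leq\ell)$. The gates $\gamma_i$ act on each level separately, so $\gamma$ maps such a subspace
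to a sum of pairs $Z'_k\subseteq\spn\{b\in B_1\mid r(b)=k\}$.
By ($*$), $\varphi$ then maps it to a homogeneous subspace.
Since $0$ is homogeneous, so is the least fixed point. Let $Z_k$ and $Z'_k$ now denote the
components of $Z$ and $Z'$.

For a pair $M\subseteq\spn\{b\in B_i\mid c(b)=k\}$, equation (\ref{eqn:filtered}) gives
$T_i(I_{i,k+1}+M)=\sigma_i(I_{i,k+1})+\bar T_iM$.
The two summands are supported on disjoint subsets of $B_{i+1}$.
By (\ref{eqn:grT}), it follows that $\sigma_i(I_{i,k+1}+M)=\sigma_i(I_{i,k+1})+\gamma_i(M)$.
Applying this for $i=1,\ldots,m$, and writing $X_{\ell+1}:=0$, we obtain
\begin{equation}\label{eqn:lift}
\sigma(I_{1,k+1}+Z_k)=(X_{k+1},Y_k)+Z'_k\qquad(0\leq k\leq\ell).
\end{equation}
Define $(X'_{k+1},Y'_k)$ to be this pair, and let $X'_0:=U$ and $Y'_{\ell+1}:=0$.
These subspaces form a ladder of length $\ell+1$ provided that
\begin{equation}\label{eqn:match}
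I_{1,k+1}+Z_k=(X'_k,Y'_{k+1})\qquad(0\leq k\leq\ell).
\end{equation}
By (T2), the equation $Z=\theta(Z')+X_\ell$ reads
\[
Z_k=(Z'_{k-1}\cap U,\ Z'_{k+1}\cap V)\quad(k<\ell),\qquad Z_\ell=(X_\ell+(Z'_{\ell-1}\cap U),\ 0),
\]
where $Z'_{-1}:=0$. Since $I_{1,k+1}=(X_k,Y_{k+1})$ for $k<\ell$ and $I_{1,\ell+1}=0$, this implies (\ref{eqn:match}).

Finally, take the reduced echelon basis of $Z'$ with respect to $B_1$. Each of its vectors
lies in some $Z'_k\cap U$ or $Z'_k\cap V$. Replacing the pivot members of $B_1$ by these vectors
gives bases for the two chains of the new ladder. \qed

\section{A height bound for nc-rank over $\QQ$}\label{sec:Q}
In this section, the $A_i$ are integer matrices whose entries have absolute value at most
$D\geq1$, and $\ncrank A$ is taken over $\QQ$.
For a subspace $X\subseteq\QQ^n$, let $\Lambda(X):=X\cap\ZZ^n$.
The {\em height} $H(X)$, in the sense of Schmidt~\cite{Schmidt}, is the Euclidean covolume of $\Lambda(X)$.
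We have $H(X)\geq1$ and $H(0)=H(\QQ^n)=1$.
By the Cauchy--Binet formula, the maximal minors of a basis of $\Lambda(X)$ are integers of
absolute value at most $H(X)$. Up to sign, the entries of the reduced echelon basis of $X$ are
ratios of these minors.
For a prime $p$, the {\em reduction} $\bar X$ is the image of $\Lambda(X)$ in $GF(p)^n$.
It has the same dimension as $X$, because $\ZZ^n/\Lambda(X)$ is torsion-free.

\begin{Lem}\label{lem:height}
Let $\sigma_i(X,Y)=(X',Y')$ and $t:=\dim X-\dim X'$. There is a positive integer $q$ such that
\[
q\,H(X')H(Y')\leq(nD)^t\,H(X)H(Y),
\]
and such that $\sigma_i(\bar X,\bar Y)=(\bar X',\bar Y')$ over $GF(p)$ for every prime $p$ not dividing $q$.
\end{Lem}
\begin{proof}
The matrix $A_i$ induces an isomorphism $X/X'\to Y'/Y$ of $t$-dimensional spaces.
With respect to the quotient Euclidean norms, its operator norm is at most $nD$.
It embeds $\Lambda(X)/\Lambda(X')$, of covolume $H(X)/H(X')$, into $\Lambda(Y')/\Lambda(Y)$, of covolume
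$H(Y')/H(Y)$. Let $q$ be the index of the image. Comparing covolumes gives the inequality.
If $p$ does not divide $q$, the induced map $\bar X/\bar X'\to\bar Y'/\bar Y$ is an isomorphism.
This is the second assertion.
\end{proof}

\begin{Thm}\label{thm:Q}
\begin{itemize}
\item[{\rm (1)}] In {\bf Plain Iteration} with $\ell=n+1$, all entries of the reduced echelon bases
have $O(n^3\log nD)$ bits. Hence it solves FR over $\QQ$ in polynomial time.
\item[{\rm (2)}] For every prime $p$, the nc-rank of $A$ modulo $p$ is at most $\ncrank A$.
The product of the primes for which it is smaller is at most $(nD)^{\ncrank A}$.
\end{itemize}
\end{Thm}
\begin{proof}
(1). In one round, each of the current subspaces enters at most one evaluation of $\sigma$.
Since $X_k$ can only grow, the numbers $t$ of Lemma~\ref{lem:height} in the $k$-th evaluation sum to
at most $\dim X_{k-1}-\dim X_k$. Their total over the round is thus at most $n$.
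So the product of the heights of all $X_k$ and $Y_k$ grows by a factor of at most $(nD)^n$ per round.
The pairs between two comparators obey the same bound.
The product starts at $1$, and there are $O(n^2)$ rounds.

(2). The reduction of a closed pair is closed, which proves the first assertion.
Take a ladder of length $\ell=n+1$ over $\QQ$, and multiply the inequalities of Lemma~\ref{lem:height}
over all $m\ell$ comparators in (\ref{eqn:ladder}).
The exponents sum to $n-\dim X_\ell=\ncrank A$. All heights cancel except those of $X_0,Y_0,X_\ell,Y_\ell$.
Hence the product $Q$ of the integers $q$ satisfies
\[
Q\leq Q\,H(X_\ell)H(Y_0)\leq(nD)^{\ncrank A}\,H(X_0)H(Y_\ell)=(nD)^{\ncrank A}.
\]
If $p$ does not divide $Q$, the ladder reduces to a ladder over $GF(p)$ of the same length and value.
By Theorem~\ref{thm:ladder}, the two nc-ranks then agree.
\end{proof}

By (2), $\ncrank A$ is the maximum of the nc-ranks modulo the first $\lfloor n\log_2nD\rfloor+1$ primes.
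This is the same order as the number of finite field computations that
\cite[Section 4]{HH} uses to test nc-singularity.
With Theorem~\ref{thm:main}~(1), the nc-rank over $\QQ$ is therefore obtained in
$O(mn^{9/2}\log^2 2D)$ bit operations, up to factors polylogarithmic in the input size.

\end{document}
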